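\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\den}{D}
\DeclareMathOperator{\her}{Herm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\suc}{succ}
\DeclareMathOperator{\pre}{pred}

\begin{document}
\title[Nearly zero-sum semidefinite games]{Nearly zero-sum semidefinite games: hardness at constant accuracy and spectrahedral covers}
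\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Nash equilibria of a zero-sum semidefinite network game are the optimal solutions of a semidefinite program. We ask how much of this tractability survives when the sum of the payoffs is only bounded, while the zero-sum part of the game is arbitrary. For bimatrix games, such a bound yields a quasi-polynomial approximation scheme. For density matrices the answer is different. We show that, for an absolute constant $\eps>0$, finding an $\eps$-Nash equilibrium of a two-player semidefinite game is PPAD-hard, even if the two payoffs add up to $\tr(XY)$. With probability vectors as strategies, the same problem takes polynomial time for every fixed $\eps$. The reduction is unconditional and uses no PCP theorem. We then trace the hardness to the partial transpose of the total payoff. If it is bounded as well, then the Nash equilibria of a two-player game or of a dense network game are covered by quasi-polynomially many projected spectrahedra consisting of approximate equilibria, and these can be computed.
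\end{abstract}

\maketitle

\section{Introduction}

In zero-sum games, equilibria can be found by convex optimization. Cai et al.\ \cite{ccdp} showed that one linear program describes all equilibria of a zero-sum polymatrix game. Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{network} extended this multiplayer minimax theorem to \emph{semidefinite network games}, where every node of a graph selects a density matrix and every edge carries a two-player semidefinite game \cite{sdpgames}. Without the zero-sum property, the equilibria solve a semidefinite complementarity problem \cite{network}, which can be approached along Lemke--Howson paths \cite{lh}. Approximating them is PPAD-complete when the accuracy is part of the input \cite{bw}. That hardness is inherited from bimatrix games \cite{cdt}, so it does not distinguish density matrices from probability vectors.

Our second starting point is the stability of the classical minimax theorem. Kannan and Theobald \cite{kt} observed that approximate equilibria of a bimatrix game $(A,B)$ can be found by enumeration over the sum $A+B$ alone, with linear programming taking care of the rest. Alon et al.\ \cite{alsv} and Barman \cite{barman} developed this idea. If the entries of $A+B$ are bounded, then their method gives a quasi-polynomial approximation scheme, however large the zero-sum part is. This includes the scheme of Lipton, Markakis and Mehta \cite{lmm}. If $A+B$ is the identity matrix, then the scheme runs in polynomial time.

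We show that the semidefinite minimax theorem lacks this stability, and we give a condition that restores it. The table shows the complexity of finding an $\eps$-Nash equilibrium of a two-player game, for a small constant $\eps$ and an arbitrary zero-sum part.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Sum of the payoffs & Simplex & Density matrices\\
\hline
Zero & polynomial & polynomial\\
\hline
Inner product & polynomial & \textbf{PPAD-hard}\\
\hline
Bounded observable & quasi-polynomial & \textbf{PPAD-hard}\\
\hline
Partial transpose also bounded & quasi-polynomial & \textbf{quasi-polynomial}\\
\hline
\end{tabular}
\end{table}

The entries in boldface come from the following two results.
\begin{enumerate}
\item There is a constant $\eps_0>0$ such that finding an $\eps_0$-Nash equilibrium of a two-player semidefinite game with $p_1(X,Y)+p_2(X,Y)=\langle X,Y\rangle$ is PPAD-hard (Theorem~\ref{th:hard}). This is the main result.
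\item If the total payoff of a semidefinite network game of dimension $d$ and its partial transpose have size at most $\kappa$, then the Nash equilibria are covered by $\exp(O(\kappa^2\eps^{-2}\log^4d))$ projected spectrahedra which contain only $\eps$-Nash equilibria. A randomized algorithm finds them within a bound of the same form (Theorem~\ref{th:cover}).
\end{enumerate}
The games in the first result have zero-sum coefficients of polynomial bit size, but of large magnitude. Both the classical schemes and the second result allow such coefficients. We do not prove hardness for games in which each payoff is bounded separately.

Hardness at constant accuracy is known for games with many players \cite{rub15}, and Rubinstein \cite{rub16} proved a conditional quasi-polynomial lower bound for bimatrix games. From \cite{rub16} we take the ideas of making the steps of a path local and of encoding its vertices by an error-correcting code. Turning a path into a Brouwer map goes back to Hirsch, Papadimitriou and Vavasis \cite{hpv}. Storing a long vector in the amplitudes of a state is the idea of quantum fingerprinting \cite{bcww}, and sign constraints on amplitudes are known to make optimization hard \cite{jw,bfm}. Our main new tool is a polytope for which a single Euclidean projection decodes the vertices of an exponentially long path.

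The second result rests on a covering net. Brand\~ao and Harrow \cite{bh} constructed such nets for measurements with one-way classical communication. Recent de Finetti theorems \cite{locc1,locc2} give quasi-polynomial optimization over product states for two-way communication, and \cite{locc1} also treats measurements with positive partial transpose. We do not use these theorems.

\section{Preliminaries}

\subsection{Linear algebra}
For a complex Euclidean space $\cA$, let $\her(\cA)$ be the set of Hermitian operators and $\den(\cA)$ the set of density matrices. We write $\langle A,B\rangle=\tr(A^\dagger B)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_q$ is the Schatten $q$-norm. For $s\in\R$ put $s_+=\max(s,0)$ and $s_-=\max(-s,0)$.

An operator $S\in\her(\cA\otimes\cB)$ defines the map $\Phi_S(Y)=\tr_\cB(S(\id\otimes Y))$, so that $\langle S,X\otimes Y\rangle=\langle X,\Phi_S(Y)\rangle$. Its \emph{partial transpose} $S^{\top_2}$ is obtained by transposing the second tensor factor. We define
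\[
\kappa(S)=\max_{\|x\|=\|y\|=1}\ \max\big\{\|S(x\otimes y)\|,\ \|S^{\top_2}(x\otimes y)\|\big\}.
\]

\subsection{Polytopes}
An \emph{explicit polytope} is the image of a bounded set $P=\{z\ge0:Ez=f\}$ under an affine map, given by rational data. By Hoffman's bound \cite{hoffman}, a point $z\ge0$ with $\|Ez-f\|_\infty\le\delta$ is within distance $H\delta$ of a nonempty $P$, where $\log H$ is polynomial in the size of the data.

The Euclidean projection $\Pi_K$ onto a compact convex set $K$ is $1$-Lipschitz. A point $v\in K$ equals $\Pi_K(a)$ if and only if
\begin{equation}\label{eq:proj}
\langle a-v,x-v\rangle\le0\quad\text{for all }x\in K.
\end{equation}
Projections onto explicit polytopes can be computed in polynomial time.

For $x\in[-C,C]^n$ and $0<\eta<1$, put $\nu(x)=\sum_i\max_s(sx_i-s^2/2)$, where $s$ ranges over a rational grid of mesh $\eta/n$ in $[-C,C]$. Then
\begin{equation}\label{eq:nu}
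\|x\|^2/2-\eta\le\nu(x)\le\|x\|^2/2 .
\end{equation}
With one extra variable per summand, the condition $\nu(x)\le r$ becomes a system of $O(Cn^2/\eta)$ linear inequalities. In particular, Euclidean balls can be approximated to any fixed accuracy by explicit polytopes of polynomial size.

\subsection{The class PPAD}
An instance of \textsc{End-of-Line} consists of Boolean circuits $\suc,\pre:\{0,1\}^k\to\{0,1\}^k$ with $\pre(0)=0\ne\suc(0)$. The task is to find $u$ with $\pre(\suc(u))\ne u$, or $u\neq0$ with $\suc(\pre(u))\ne u$. A search problem is PPAD-hard if \textsc{End-of-Line} reduces to it in polynomial time, see \cite{dgp}.

\section{The Model}

\subsection{Semidefinite network games}
We follow \cite{network}. The players are the nodes of a graph $G=([N],E)$. Player $i$ chooses $X_i\in\den(\cA_i)$, and $\cX$ is the set of strategy profiles. The payoff of player $i$ is
\[
p_i(X)=\sum_{j:(i,j)\in E}\langle R_{ij},X_i\otimes X_j\rangle=\langle X_i,\Phi_i(X)\rangle,
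\]
where the $R_{ij}$ are Hermitian and $\Phi_i(X)=\sum_j\Phi_{R_{ij}}(X_j)$. A single edge is a \emph{two-player semidefinite game}. Since density matrices have trace one, every real function which is affine in each of two strategies is the payoff of such a game. All data are rational and written in binary.

The \emph{total payoff} is $W(X)=\sum_ip_i(X)$. The \emph{exploitability}
\[
e(X)=\sum_i\lambda_{\max}(\Phi_i(X))-W(X)
\]
is the sum of the gains that the players can obtain by deviating alone. We call $X$ an \emph{$\eps$-Nash equilibrium} if $e(X)\le\eps$. These profiles form the set $\NE_\eps(\Gamma)$ of the game $\Gamma$, and $\NE(\Gamma)=\NE_0(\Gamma)$ is nonempty.

\subsection{Nearly zero-sum games}
The semidefinite program of \cite{network} minimizes $\sum_i\lambda_{\max}(\Phi_i(X))$ over $\cX$. At a Nash equilibrium this objective equals $W$. Hence every minimizer $X$ satisfies
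\begin{equation}\label{eq:base}
e(X)\le\max W-\min W .
\end{equation}
The right-hand side does not depend on the zero-sum part of the game. Our question is whether \eqref{eq:base} can be improved efficiently by an arbitrary constant factor.

\begin{example}\label{ex:ppt}
Let a referee measure the states of two players with operators $M_a\succeq0$, $\sum_aM_a=\id$, and pay a total of $s_a\in[-1,1]$ on outcome $a$. The total payoff is given by $S=\sum_as_aM_a$, and $\|S\|\le1$. If all $M_a^{\top_2}$ are positive semidefinite, then also $\|S^{\top_2}\|\le1$, so $\kappa(S)\le1$. This covers bimatrix games, and all referees who use local operations and any number of rounds of classical communication.
\end{example}

\begin{example}\label{ex:swap}
The total payoff $\langle X,Y\rangle\in[0,1]$ is given by the swap operator $S$ on $\C^d\otimes\C^d$. Here $\|S\|=1$ and $\kappa(S)=\sqrt d$. If the players share it equally, then $(xx^\dagger,xx^\dagger)$ is a Nash equilibrium for every unit vector $x$. If $|x^\dagger y|\le\frac12$, then the profile $X=Y=\frac34xx^\dagger+\frac14yy^\dagger$ has exploitability $\lambda_{\max}(X)-\tr X^2\ge\frac1{32}$. So for $\eps<\frac1{32}$, it takes $2^{\Omega(d)}$ convex subsets of $\NE_\eps$ to cover $\NE$.
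\end{example}

\section{Hardness of nearly zero-sum semidefinite games}

We first record the classical situation, in the spirit of \cite{kt,barman}.

\begin{proposition}
An $\eps$-Nash equilibrium of a $d\times d$ bimatrix game $(A,B)$ with $A+B=\id$ can be found by solving $(d+1)^{1/\eps}$ linear programs.
\end{proposition}

\begin{proof}
Enumerate the vectors $z\ge0$ whose entries are multiples of $\eps$ with sum at most $1$. For each of them, minimize $\max_i(Ay)_i+\max_j(B^\top x)_j-x^\top z$ over mixed strategies $x,y$ with $y\ge z$. The objective is at least $e(x,y)$. It is at most $\eps$ if $(x,y)$ is a Nash equilibrium and $z$ is obtained by rounding $y$ down.
\end{proof}

For density matrices, \eqref{eq:base} reaches accuracy $1$ by semidefinite programming. Our main result shows that a smaller constant is out of reach.

\begin{theorem}\label{th:hard}
There is an absolute constant $\eps_0>0$ such that the following problem is PPAD-hard. Given a two-player semidefinite game on $\den(\C^d)\times\den(\C^d)$ with
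\[
p_1(X,Y)+p_2(X,Y)=\langle X,Y\rangle\quad\text{for all }X,Y,
\]
find an $\eps_0$-Nash equilibrium. The same holds for real symmetric density matrices.
\end{theorem}

The proof has four steps. We make the steps of \textsc{End-of-Line} local, and we place the resulting graph among the vertices of an explicit polytope. We then build a Brouwer map from a bounded number of projections. Finally, we let the zero-sum part of a game enforce the linear constraints and let the total payoff supply the Euclidean inner product. Throughout this section, \emph{absolute} constants and the constants in $O(\cdot)$ are independent of the instance.

\subsection{Paths with local steps}

\begin{lemma}\label{le:local}
From an instance of \textsc{End-of-Line} one can compute in polynomial time integers $m$ and $T$ with $3\mid T$, and for each $t\in\mathbb Z/T\mathbb Z$ a position $i_t\in[m]$ and a $3$-CNF formula $\psi_t$ in $m$ variables, with the following properties. Consider the directed graph on the pairs $(t,w)$ such that $w$ satisfies $\psi_t$, with an arc from $(t,w)$ to $(t+1,w')$ whenever $w$ and $w'$ agree outside position $i_t$.
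\begin{enumerate}
\item Every vertex has at most one successor and at most one predecessor.
\item A known vertex $v_0$ with $t=0$ has no predecessor.
\item Every vertex without a successor, and every vertex other than $v_0$ without a predecessor, yields a solution of the instance.
\end{enumerate}
\end{lemma}

We call the vertices in (3) \emph{ends}.

\begin{proof}
Let $\tau(u)\in\{0,1\}^g$ consist of $u$, followed by the values of all gates of both circuits on input $u$, in topological order. We may assume that the gates have fan-in at most two and that $3\mid g$. Let $\tau_j(u)$ arise from $\tau(u)$ by setting all entries after the first $j$ to zero. Put $m=2g$ and $T=4g$. For $0\le j\le g$, the admissible strings are those of the form
\[
\begin{array}{ll}
(\tau(u),\ \tau_j(\suc(u)))&\text{at time }j,\\
(\tau_{g-j}(\pre(u)),\ \tau(u))&\text{at time }g+j,\\
(\tau_j(u),\ \tau(u))&\text{at time }2g+j,\\
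(\tau(u),\ \tau_{g-j}(u))&\text{at time }3g+j,
\end{array}
\]
for some $u$. At times $0$, $2g$ and $3g$ the two descriptions agree. At time $g$ we require both. In each description, every entry outside the copy of $u$ in $\tau(u)$ is a function of at most two other entries. So admissibility is expressed by a $3$-CNF formula. Let $i_t$ be the position which is written or erased between $t$ and $t+1$.

During each of the four phases the half $\tau(u)$ does not change, and it determines the other half. This gives (1). A neighbor can be missing only because of the double condition at time $g$. A vertex at time $g-1$ has no successor if and only if $\pre(\suc(u))\ne u$. A vertex at time $g+1$ has no predecessor if and only if $\suc(\pre(u))\ne u$. Take for $v_0$ the vertex at time $g+1$ with $u=0$, and shift the clock.
\end{proof}

\subsection{A polytope with sharp vertices}

We encode strings by their low-degree extensions \cite{bfls}. Let $h\ge2$ be the least integer with $h^h\ge m$. Let $\F$ be the field whose size $q$ is the least power of $4$ with $q\ge2h^2$. Then $q^h\le h^{5h}$ is polynomial in $m$. Fix a set $H\subset\F$ of size $h$ and identify $[m]$ with a subset of $H^h$. For $w\in\{0,1\}^m$, let $f_w:\F^h\to\F$ be the unique polynomial of degree less than $h$ in each variable which equals $w$ on $[m]$ and vanishes on the rest of $H^h$.

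Let $\cH_*$ be the space of families $x=(x_a)_{a\in\F^h}$ with $x_a\in\R^\F$, with inner product $q^{-h}\sum_a\langle x_a,x'_a\rangle$. Since $q$ is a square, a rational scaling makes this the standard inner product. Let $\omega(w)\in\cH_*$ be the unit vector whose component at $a$ is the point mass at $f_w(a)$.

Let $Q\subset\cH_*$ consist of all $x$ with the following property: for each axis-parallel line in $\F^h$, there is a probability distribution on the polynomials of degree less than $h$ on this line, whose value at each point $a$ of the line has distribution $x_a$. There are only $q^h$ such polynomials, so $Q$ is an explicit polytope of polynomial size. It lies in the unit ball and contains every $\omega(w)$. Relaxations of this kind are used in linear programming decoding \cite{fwk}. For this one, every coordinate is controlled by the average.

\begin{lemma}\label{le:max}
For $x,x'\in Q$ and $a\in\F^h$ we have $1-\langle x_a,x'_a\rangle\le2(1-\langle x,x'\rangle)$.
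\end{lemma}

\begin{proof}
Put $\delta_a=1-\langle x_a,x_a'\rangle$. Let $L$ be an axis-parallel line through $a$. Draw polynomials $f,f'$ on $L$ independently from the distributions belonging to $x$ and $x'$. Two distinct polynomials agree at fewer than $h$ points of $L$. Hence
\begin{equation}\label{eq:line}
\delta_a=\Pr[f(a)\ne f'(a)]\le\Pr[f\ne f']\le\frac1{1-h/q}\cdot\frac1q\sum_{b\in L}\delta_b .
\end{equation}
Apply this in the $h$ directions successively. The average of all $\delta_b$ is $1-\langle x,x'\rangle$, and $(1-h/q)^h\ge1-h^2/q\ge\frac12$.
\end{proof}

Define $Q_t\subset Q$ by the following linear conditions. The distribution $x_a$ is supported on $\{0,1\}$ for $a\in[m]$, and on $\{0\}$ for the other $a\in H^h$. In each clause of $\psi_t$, the probabilities of the literals add up to at least $1$. Place $Q_t$ in the $t$-th summand of $\cH=\bigoplus_t\cH_*$, and let $K$ be the convex hull of all $Q_t$. This is an explicit polytope of polynomial size: introduce weights $\mu_t\ge0$ with sum $1$, and multiply the constants in the $t$-th system by $\mu_t$.

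We identify a vertex $(t,w)$ of the graph with the vector $\omega(w)$ in the $t$-th summand. Let $V\subset K$ be the set of these unit vectors. By Lemma~\ref{le:max}, the vectors belonging to any two distinct pairs $(t,w)$, admissible or not, have distance at least $1$.

\begin{lemma}\label{le:sharp}
For all $x\in K$ and $v\in V$,
\[
\|x-v\|\le2(1-\langle x,v\rangle)\qquad\text{and}\qquad\dist(x,V)\le16(1-\|x\|^2).
\]
\end{lemma}

\begin{proof}
By convexity, it suffices to prove the first inequality for $x\in Q_t$. It is clear if $v$ lies in another summand. Otherwise put $\delta_a=1-\langle x_a,v_a\rangle$, with average $\bar\delta=1-\langle x,v\rangle$. Since $v_a$ is a point mass, Lemma~\ref{le:max} gives $\|x_a-v_a\|^2\le2\delta_a^2\le4\bar\delta\delta_a$. Averaging yields $\|x-v\|^2\le4\bar\delta^2$.

The second inequality is clear if $\|x\|^2\le\frac78$. Otherwise write $x=\sum_t\mu_ty_t$ as a convex combination with $y_t\in Q_t$. As $\|x\|^2=\sum_t\mu_t^2\|y_t\|^2$, some $y=y_t$ satisfies $\mu_t\|y\|^2\ge\|x\|^2>\frac78$. Apply Lemma~\ref{le:max} to the pair $(y,y)$. It gives $\|y_a\|^2>\frac34$ for every $a$, so $y_a$ has an atom $f(a)$ of mass at least $\|y_a\|^2>\frac34$.

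By \eqref{eq:line}, two independent polynomials drawn for a line differ with probability less than $\frac12$. So one polynomial has mass greater than $\frac12$, and it must agree with $f$ on that line. Thus $f$ has degree less than $h$ on all axis-parallel lines, and hence in each variable. The support conditions give $f=f_w$ for some $w\in\{0,1\}^m$. If $w$ violated a clause of $\psi_t$, then each of its literals would have probability less than $\frac14$, which is impossible. So $v=(t,w)$ lies in $V$, and $\langle x,v\rangle\ge\mu_t\|y\|^2\ge\|x\|^2$. Now use the first inequality.
\end{proof}

These inequalities let us move along the graph with a few projections. For $v\in V$, let $v^-$ and $v^+$ be its predecessor and successor, where a missing neighbor is the zero vector. For $b\in\{0,1\}$, let $U_b$ be the permutation of the coordinates of $\cH$ which moves summand $t$ to summand $t+1$ and translates the distribution $x_a$ by $b\,f_{e_{i_t}}(a)$. Here $e_i$ is the $i$-th unit string. Since $\F$ has characteristic two, $U_b$ maps the vector of $(t,w)$ to that of $(t+1,w+be_{i_t})$. For $z\in\cH$ define
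\begin{align*}
\rho(z)&=\Pi_K(2z),\\
\Delta(z)&=\min\big\{\tfrac14,\ \|z-\rho(z)\|+16(1-\|\rho(z)\|^2)\big\},\\
J(z)&=\rho(z)+\sum_{U\in\{U_0,U_1,U_0^{-1},U_1^{-1}\}}\big(1-4\Delta(U\rho(z))\big)\,U\rho(z).
\end{align*}

\begin{lemma}\label{le:round}
For all $z$ we have $\Delta(z)=\min\{\frac14,\dist(z,V)\}$ and $\|J(z)\|\le5$. If $v\in V$ and $\|z-v\|\le\frac14$, then $\rho(z)=v$ and $J(z)=v^-+v+v^+$.
\end{lemma}

\begin{proof}
Let $\|z-v\|\le\frac14$ and $x\in K$. By Lemma~\ref{le:sharp},
\[
\langle2z-v,x-v\rangle=\langle v,x-v\rangle+2\langle z-v,x-v\rangle\le-\tfrac12\|x-v\|+\tfrac12\|x-v\|=0 .
\]
So $\rho(z)=v$ by \eqref{eq:proj}, and $\Delta(z)=\|z-v\|$. For every $z$, the second term in the definition of $\Delta$ is at least $\dist(z,V)$, again by Lemma~\ref{le:sharp}. This proves the formula for $\Delta$. The coefficients in $J$ lie in $[0,1]$, which gives $\|J\|\le5$. Finally, each $Uv$ is either a neighbor of $v$ or has distance at least $1$ from $V$, and its coefficient is $1$ or $0$ accordingly.
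\end{proof}

\subsection{A fixed point problem}

Give the summand $t$ of $\cH$ the \emph{color} $t\bmod3$, and write $Z=Z^0+Z^1+Z^2$ for the decomposition of $Z\in\cH$ by colors. We define a map $F$ from
\[
\Omega=\{(Z,\phi,\lambda)\in\cH\times\C\times\R:\ \|Z\|\le5,\ |\phi|\le1,\ |\lambda|\le1\}
\]
to itself. Informally, $Z$ holds consecutive vertices of a path, and $\phi$ is a clock which turns once every three steps. The parameter $\lambda$ is pushed up near the path and down elsewhere, and $\lambda=-1$ resets $(Z,\phi)$ to the start.

Put $\zeta(\theta)=\exp(2\pi\mathrm i\theta/3)$ and $\hat\phi=\phi/\max\{|\phi|,\frac12\}$. If $|\phi|\ge\frac12$, we write $\hat\phi=\zeta(\theta)$ with $\theta\in\R/3\mathbb Z$. Fix continuous functions $\chi_0,\chi_1,\chi_2\ge0$ of $\phi$ with sum $1$, and a continuous function $g$ of $\phi$ with values in $[0,\frac12]$. For $|\phi|\ge\frac12$ they depend only on $\theta$, as follows.
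\begin{itemize}
\item $\chi_i=1$ on $[i-\frac13,i+\frac13]$, and $\chi_i=0$ outside $(i-\frac23,i+\frac23)$.
\item $g$ interpolates linearly between $g(-1)=0$, $g(-\frac23)=g(-\frac14)=\frac12$ and $g(\frac14)=g(2)=0$. In particular, $g=\frac14-\theta$ on $[-\frac14,\frac14]$.
\end{itemize}
Let $Z_*=v_0+v_0^+$, and define
\begin{align*}
\bar Z&=\textstyle\sum_i\chi_i\,J(Z^i),\qquad\ell=\tfrac14-g\cdot\big(1-\|\rho(Z^0)-v_0\|\big)_+,\\
G_1&=\textstyle\sum_i\chi_i\,\Delta(Z^i)+(1-|\phi|)+|\lambda_+-\ell|+\lambda_-,\\
G_2&=\|Z-Z_*\|+|\phi-1|+\lambda_+,\qquad G=\min\{G_1,G_2\}.
\end{align*}
With $c=10^{-3}$, set $F(Z,\phi,\lambda)=(Z',\phi',\lambda')$, where
\begin{align*}
Z'&=(1-\lambda_-)\,\bar Z+\lambda_-Z_*,\\
\phi'&=(1-\lambda_-)\,\hat\phi\,\zeta(\lambda_+-\ell)+\lambda_-,\\
\lambda'&=\Pi_{[-1,1]}(\lambda+c-G).
\end{align*}

\begin{lemma}\label{le:brouwer}
There is an absolute constant $\delta>0$ with the following property. If $F$ moves $(Z,\phi,\lambda)\in\Omega$ by at most $\delta$, then one of $\rho(Z^0),\rho(Z^1),\rho(Z^2)$ is an end.
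\end{lemma}

\begin{proof}
Let $\delta<c$, and assume that none of the three is an end. We claim that
\begin{equation}\label{eq:gap}
G\le2c\quad\Longrightarrow\quad G=O(\delta).
\end{equation}
If $\lambda\ge0$ and $|\phi|\ge\frac12$, then $\phi'=\zeta(\theta+\lambda-\ell)$ with $\lambda-\ell\in[-\frac14,\frac54]$. In this case $|\phi-\phi'|\le\delta$ implies
\begin{equation}\label{eq:clock}
(1-|\phi|)+|\lambda_+-\ell|+\lambda_-=O(\delta).
\end{equation}

\emph{Case 1: $G_2\le\frac14$.} Then $\rho(Z^0)=v_0$, $|\phi|\ge\frac34$ and $|\theta|\le\frac14$. Hence $\chi_0=1$, $\bar Z=Z_*$ and $\ell=\theta$. If $\lambda\le0$, then $(Z',\phi')=(Z_*,1)$, so $G_2\le2\delta$. If $\lambda>0$, then $\Delta(Z^0)\le\delta$, and \eqref{eq:clock} gives $G_1=O(\delta)$.

\emph{Case 2: $G_1\le2c$.} Then $|\phi|\ge\frac12$ and $\|Z-\bar Z\|\le\delta+10\lambda_-\le21c$. Call a color $j$ \emph{active} if $\chi_j>0$. At most two colors are active, so some $i$ has $\chi_i\ge\frac12$. Then $\Delta(Z^i)\le4c$, so $u=\rho(Z^i)$ is a vertex of color $i$.

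Suppose that a second color $j$ is active. Then $u$ has a neighbor $u'$ of color $j$. Indeed, $u$ is not an end, so otherwise $u=v_0$ and $j=2$. This would give $\theta\in(-\frac23,-\frac13)$, $\ell=-\frac14$ and $G_1\ge\frac14$. Therefore
\[
\bar Z^j=\chi_iu'+\chi_jJ(Z^j)^j .
\]
If $\chi_j\le\frac1{30}$, then $\|Z^j-u'\|\le6\chi_j+21c\le\frac14$. If $\chi_j>\frac1{30}$, then $Z^j$ is within $60c$ of a vertex $u''$ of color $j$, and $J(Z^j)^j=u''$. Then $\chi_i\|u'-u''\|=\|\bar Z^j-u''\|\le81c$, so $u''=u'$. In both situations $Z^j$ is within $\frac14$ of $u'$, and Lemma~\ref{le:round} gives $\bar Z^i=u$ and $\bar Z^j=u'$.

We have shown that $\bar Z^k=\rho(Z^k)$ is a vertex for every active color $k$, and that these vertices are neighbors if there are two. If $\lambda\ge0$, it follows that $\sum_k\chi_k\Delta(Z^k)\le\|Z-\bar Z\|\le\delta$, and \eqref{eq:clock} gives $G_1=O(\delta)$.

Now let $\lambda<0$. Then $|\ell|\le2c$, so $\|\rho(Z^0)-v_0\|<1$ and $g>0$. Thus $\theta\in(-1,\frac14)$, and color $1$ is not active. If color $2$ were active, then $\bar Z^0$ would be the successor of $\rho(Z^2)$, which exists because $\rho(Z^2)$ is not an end. Then $\rho(Z^0)=\bar Z^0$ would be a vertex other than $v_0$, a contradiction. So $\chi_0=1$, $u=v_0$ and $\bar Z=Z_*$. Now $|g-\frac14|\le2c$ and $\theta\in(-\frac23,\frac14)$ force $|\theta|\le2c$. Hence $G_2\le30c$, and Case 1 applies. This proves \eqref{eq:gap}.

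For small $\delta$, we conclude that $G\le c/2$ or $G>2c$. In the first situation $\lambda\le\frac14+\frac c2$, so $\lambda'-\lambda\ge c/2>\delta$. In the second, $\lambda'\le\max\{\lambda-c,-1\}$, which forces $\lambda\le-1+\delta$. Then $(Z',\phi')$ is within $O(\delta)$ of $(Z_*,1)$, so $G\le G_2=O(\delta)$. Both are contradictions.
\end{proof}

The map $F$ can be compressed into a single projection.

\begin{proposition}\label{pr:fixed}
There are absolute constants $C\ge1$ and $\delta_0>0$ such that the following problem is PPAD-hard. Given an explicit polytope $\tilde K\subset\R^n$ in the ball of radius $C$, a matrix $A$ with $\|A\|\le C$ and a vector $b$ with $\|b\|\le C$, find $y\in\tilde K$ with $\|y-\Pi_{\tilde K}(Ay+b)\|\le\delta_0$.
\end{proposition}

\begin{proof}
The formulas above compute $F$ by a fixed sequence of operations of five kinds: rational affine maps with absolutely bounded norms, the projection $\Pi_K$, fixed continuous functions of boundedly many real numbers, the norm of a vector, and the product of a number and a vector. On $\Omega$, all intermediate values have norm at most an absolute integer $R$.

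The last two kinds reduce to the others and to the projection $\Pi$ onto a unit ball. The first coordinate of $\Pi(1,x)$ is $(1+\|x\|^2)^{-1/2}$, which determines $\|x\|$. To multiply $x$ by $s$, put $s'=(2R+s)/(3R^2)\in[\frac1{3R},\frac1R]$ and $r=(s'^{-2}-\|x\|^2)^{1/2}$. Then $\Pi(r,x)=(s'r,s'x)$ and $sx=3R^2s'x-2Rx$.

Extend all scalar functions continuously to the whole space. Each operation is then uniformly continuous on bounded sets, with a modulus independent of the instance. So we may replace each operation by an approximation of sufficiently small absolute accuracy, valid on a slightly larger bounded set. We replace the balls by explicit polytopes, using \eqref{eq:nu}; by \eqref{eq:proj}, a Hausdorff error $\eta$ changes the projections by $O(\sqrt\eta)$. We replace each scalar function by a rational linear combination of functions $\Pi_{[0,1]}(\text{affine})$, which is possible by \cite{cybenko}. At the end we project onto an explicit polytope which approximates $\Omega$ from inside. The result is a map $\tilde F:\Omega\to\Omega$ with $\|\tilde F-F\|\le\delta/2$ everywhere, of the form $\tilde F(z_0)=z_L$ with
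\[
z_k=\Pi_{K_k}\big(A_k(z_0,\dots,z_{k-1})+b_k\big),\qquad k=1,\dots,L .
\]
Here $L$, the norms of $A_k$ and $b_k$, and the radii of the explicit polytopes $K_k$ are bounded by absolute constants.

Substitute $z_L$ for $z_0$. The $L$ equations then read $y=\Pi_{\tilde K}(Ay+b)$, where $y=(z_1,\dots,z_L)$ and $\tilde K=K_1\times\dots\times K_L$. If $y\in\tilde K$ satisfies them up to $\delta_0$, then induction on $k$ gives $\|z_L-\tilde F(z_L)\|=O(\delta_0)$. For small $\delta_0$, Lemma~\ref{le:brouwer} applies to $z_L$ and produces an end.
\end{proof}

\begin{remark}
With a scaled cube as $\tilde K$, this statement would follow from the PCP-for-PPAD conjecture \cite{bpr}, of which a proof has been announced \cite{openai}. We do not need it, because membership in $\tilde K$ is imposed exactly.
\end{remark}

\subsection{From fixed points to equilibria}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
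Let $(\tilde K,A,b)$ be as in Proposition~\ref{pr:fixed}. Let $\eta,t\in(0,\frac12)$ be small rational absolute constants, and let $\nu$ be as in \eqref{eq:nu}. There are a polytope $P=\{z\ge0:Ez=f\}$ of polynomial size and affine maps $x(z)$, $r(z)$ such that $x(P)=\tilde K$ and $r(z)\ge\nu(x(z))$ on $P$, with equality for some preimage of each point of $\tilde K$. After scaling, the entries of each $z\in P$ have sum at most $1$. Put
\[
L_1=\id,\qquad L_2=A+\id,\qquad C'=C(C+1),\qquad s=t^2/(2C'^2).
\]

\emph{The game.} Rows and columns are indexed by a disjoint union $\{0\}\cup[n]\cup I_1\cup I_2$. For a strategy $X$ of player $k$, write its diagonal on $I_k$ as $\frac{t^2}4(z_X,c_X)$. Call $X$ \emph{legal} if
\[
X_{00}=1-t^2,\quad\sum_{j\in I_{3-k}}X_{jj}=0,\quad Ez_X=f,\quad(X_{i0})_{i\in[n]}=\frac t{2C'}L_k\,x(z_X).
\]
Write these conditions as $a_k(X)=0$, where $a_k$ is a list of real affine functions which is closed under negation. Its length does not depend on $|I_1|$ and $|I_2|$, and we give the vectors $c_X$ this length. For a large number $M$, define
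\begin{align*}
g_1(X,Y)&=s\big(\langle x(z_X),A\,x(z_Y)+b\rangle-r(z_X)+r(z_Y)\big),\\
p_1(X,Y)&=g_1(X,Y)+M\langle c_X,a_2(Y)\rangle-M\langle c_Y,a_1(X)\rangle,
\end{align*}
and $g_2=\langle X,Y\rangle-g_1$, $p_2=\langle X,Y\rangle-p_1$. These functions are affine in each strategy, and the total payoff is $\langle X,Y\rangle$.

\emph{Legal strategies.} For every $z\in P$ and every standard basis vector $c$, each player has a real legal strategy with $(z_X,c_X)=(z,c)$. Indeed, start with the rank-one matrix on $\{0\}\cup[n]$ that has the prescribed first column. Its trace on $[n]$ is at most $t^2/(4(1-t^2))\le t^2/3$. The diagonal on $I_k$ has sum at most $t^2/2$. Add the missing trace to the entry $(1,1)$.

Let $X,Y$ be legal, with $x=x(z_X)$ and $y=x(z_Y)$. For $j\in I_1\cup I_2$, one of $X_{j0}$ and $Y_{j0}$ vanishes, by positive semidefiniteness. Deleting row and column $0$ leaves positive semidefinite matrices of trace $t^2$. Therefore
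\[
\langle X,Y\rangle=(1-t^2)^2+s\langle x,(A+\id)y\rangle+\xi,\qquad0\le\xi\le t^4,
\]
and so
\begin{equation}\label{eq:g2}
g_2(X,Y)=(1-t^2)^2+s\big(\langle x,y\rangle-r(z_Y)+r(z_X)-\langle x,b\rangle\big)+\xi .
\end{equation}

\emph{Approximate equilibria.} Suppose that $e(X,Y)\le\eps_0:=s\eta$. Let $X',Y'$ be legal strategies such that $c_{X'}$ selects the largest entry of $a_2(Y)$ and $c_{Y'}$ selects the largest entry of $a_1(X)$. Since $p_1+p_2=g_1+g_2$,
\begin{equation}\label{eq:dev}
\begin{aligned}
\eps_0\ge{}&M\big(\|a_1(X)\|_\infty+\|a_2(Y)\|_\infty\big)\\
&+\big(g_1(X',Y)-g_1(X,Y)\big)+\big(g_2(X,Y')-g_2(X,Y)\big).
\end{aligned}
\end{equation}
The functions $g_1,g_2$ are bounded by a number $B$ of polynomial bit size which does not depend on $M$. So $X$ and $Y$ violate the legality conditions by at most $(1+4B)/M$. By Hoffman's bound, $z_X$ and $z_Y$ are close to points $\bar z_X,\bar z_Y\in P$, and the entries $X_{j0}$, $Y_{j0}$ which should vanish are at most the square root of the violation. We can thus choose $M$ of polynomial bit size so that, for the profiles in \eqref{eq:dev}, the definition of $g_1$ and formula \eqref{eq:g2} hold up to an error $t^4$ with $\bar z_X,\bar z_Y$ in place of $z_X,z_Y$.

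Put $x=x(\bar z_X)$, $y=x(\bar z_Y)$ and $x'=\Pi_{\tilde K}(Ay+b)$. Let $X'$ represent $x'$ with $r=\nu(x')$, and let $Y'$ represent $x$ with $r=\nu(x)$. The point $x'$ maximizes the strongly concave function $\langle\cdot,Ay+b\rangle-\|\cdot\|^2/2$ on $\tilde K$, and $x$ maximizes $\langle x,\cdot\rangle-\|\cdot\|^2/2$. Hence \eqref{eq:nu} and \eqref{eq:dev} give
\[
s\eta\ge s\big(\tfrac12\|x-x'\|^2-\eta\big)+s\big(\tfrac12\|y-x\|^2-\eta\big)-5t^4 .
\]
It follows that $\|y-x'\|=O(\sqrt\eta+t)$. For small $\eta$ and $t$, the point $y$ solves the problem of Proposition~\ref{pr:fixed}. It is computed from $Y$ by projecting $z_Y$ onto $P$. All deviations used were real, so the proof also applies to real symmetric strategies.
\end{proof}

\section{Covering the Nash equilibria by spectrahedra}

The swap operator has a large partial transpose. We now show that Theorem~\ref{th:hard} and Example~\ref{ex:swap} depend on this. Assume that the total payoff of a network game is given in the form
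\begin{equation}\label{eq:total}
W(X)=\sum_i\langle C_i,X_i\rangle+\sum_{i<j}\langle S_{ij},X_i\otimes X_j\rangle .
\end{equation}
For a zero-sum game all terms can be taken to be zero, whether or not the single edges are zero-sum.

\begin{theorem}\label{th:cover}
Let $\Gamma$ be a semidefinite network game with total payoff \eqref{eq:total} and $d=\sum_i\dim\cA_i\ge2$. Suppose that $\kappa(S_{ij})\le\kappa\pi_i\pi_j$ for given $\kappa\ge0$ and positive weights $\pi_i$ with sum $1$. For $\eps>0$, there are $M=\exp(O(\kappa^2\eps^{-2}\log^4d))$ spectrahedra of polynomial size whose projections $P_1,\dots,P_M$ satisfy
\[
\NE(\Gamma)\subseteq P_1\cup\dots\cup P_M\subseteq\NE_\eps(\Gamma).
\]
With probability at least $\frac23$, a randomized algorithm finds these spectrahedra and an $\eps$-Nash equilibrium in time $\exp(O(\kappa^2\eps^{-2}\log^4d))$ times a polynomial in the input size.
\end{theorem}

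For two players one can take $\kappa=4\kappa(S_{12})$. For $N$ players whose edge games are as in Example~\ref{ex:ppt} and have weights at most $1/N^2$, one can take $\kappa=1$. Under the PCP and ETH conjectures for PPAD, the exponent $2$ of $1/\eps$ is optimal already for bimatrix games \cite{golowich}.

The proof constructs a net for the image of $\Phi_S$ in the operator norm. Given an approximation $C$ of $\Phi_S(Y)$, we show that a high power of the error lies in a convex set with a small Euclidean net. A nearby point of that net tells us how to improve $C$. We describe the algorithm with exact arithmetic and comment on precision at the end.

The first lemma is a constructive form of Sudakov's inequality.

\begin{lemma}\label{le:net}
Let $V_1,\dots,V_m\in\her(\C^D)$ with $D\ge2$, let $\sigma>0$, and suppose that
\[
\cK=\Big\{(\langle V_\alpha,\omega\rangle)_\alpha:\ \omega\in\den(\C^D),\ \big\langle\textstyle\sum_\alpha V_\alpha^2,\omega\big\rangle\le\sigma^2\Big\}
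\]
is nonempty. For $0<\delta\le\frac12$, with $D^{O(1)}\log(1/\delta)$ projections onto $\cK$ one can compute $D^{O(1)}$ points which form a $\sigma/16$-net of $\cK$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We may assume $\sigma=1$, so that $\cK$ lies in the unit ball. Let $g$ be a standard Gaussian vector. By \cite[Corollary~3.3 and Lemma~4.3]{tropp}, for every $s>0$,
\[
\E\tr\exp\Big(s\sum_\alpha g_\alpha V_\alpha-\frac{s^2}2\sum_\alpha V_\alpha^2\Big)\le D .
\]
So the expected largest eigenvalue of the exponent is at most $\log D$. Taking $s=\sqrt{2\log D}$ gives $\E\max_{f\in\cK}\langle g,f\rangle\le s/2+(\log D)/s=s$.

Put $\gamma=\frac1{80}$ and $\tau=\gamma^2/(2s)$. Fix $f\in\cK$ and let $f'=\Pi_\cK(f+\tau g)$. By \eqref{eq:proj}, $\|f'-f\|^2\le\tau\langle g,f'-f\rangle$. Hence $\E\|f'-f\|^2\le\gamma^2/2$, and $\|f'-f\|\le\gamma$ with probability at least $\frac12$. The density of $f+\tau g$ with respect to the law of $\tau g$ has second moment $\exp(\|f\|^2/\tau^2)\le D^{8/\gamma^4}$. By the Cauchy--Schwarz inequality,
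\[
\Pr\big[\|\Pi_\cK(\tau g)-f\|\le\gamma\big]\ge1/M,\qquad M=4D^{8/\gamma^4}.
\]
Thus every subset of $\cK$ with pairwise distances greater than $2\gamma$ has at most $M$ points. Fix a maximal such subset. With probability at least $1-\delta$, each of its points is within $\gamma$ of one of $\lceil M\log(M/\delta)\rceil$ independent samples of $\Pi_\cK(\tau g)$. Keep a maximal set of samples with pairwise distances greater than $2\gamma$. It is a $5\gamma$-net.
\end{proof}

In the next two lemmas, $\cA=\cB=\C^d$, the operator $S\in\her(\cA\otimes\cB)$ satisfies $\kappa(S)\le\kappa$, and $p$ is the least odd integer with $p\ge\log_2d$. We identify $\her(\cA)$ with $\R^{d^2}$ through an orthonormal basis $(E_\alpha)$.

\begin{lemma}\label{le:lift}
Let $C\in\her(\cA)$ and $0<r\le2\kappa$. One can construct a set $\cK$ as in Lemma~\ref{le:net}, with $\sigma=2r^p$ and $\log D=O(p^2\kappa^2r^{-2}\log d)$, which contains $\Theta^p$ whenever $\Theta=\Phi_S(Y)-C$ for some $Y\in\den(\cB)$ and $\|\Theta\|_{2p}\le r$.
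\end{lemma}

\begin{proof}
Let $\cB'=\cB\otimes\cB$ and $S'=S\otimes\id_\cB-C\otimes\id_{\cB'}$. Put $k=\lceil2p\kappa^2/r^2\rceil$, and divide the factors of $\C^D=(\cB')^{\otimes pk}$ into $p$ blocks of size $k$. Let $H_j\in\her(\cA\otimes\C^D)$ be the average of the $k$ copies of $S'$ which act on $\cA$ and on one factor of block $j$. Put $T=H_1\cdots H_p$, and define Hermitian matrices $V_\alpha$ by $(T+T^\dagger)/2=\sum_\alpha E_\alpha\otimes V_\alpha$.

Let $y\in\cB'$ be a unit vector whose first marginal is $Y$. Extend it to an orthonormal basis $y,y_1,y_2,\dots$, and set
\[
K_0=\Theta,\qquad K_l=k^{-1/2}(\id\otimes y_l^\dagger)(S\otimes\id)(\id\otimes y)\quad(l\ge1).
\]
Writing $S$ as a sum of tensor products shows that
\begin{equation}\label{eq:rowcol}
\begin{aligned}
k\sum_{l\ge1}K_l^\dagger K_l&\preceq\Phi_{S^2}(Y)\preceq\kappa^2\id,\\
k\sum_{l\ge1}K_lK_l^\dagger&\preceq\Phi_{(S^{\top_2})^2}(Y^\top)\preceq\kappa^2\id .
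\end{aligned}
\end{equation}
The second line is the only place where the partial transpose enters.

On its block, $H_j$ maps $x\otimes y^{\otimes k}$ to $\sum_{l\ge0}K_lx\otimes\varphi_l$. Here $\varphi_0=y^{\otimes k}$, and $\varphi_l$ is the normalized sum of the $k$ tensors obtained by replacing one factor $y$ by $y_l$. The $\varphi_l$ are orthonormal. So for $\psi=y^{\otimes pk}$ and $\Lambda(Z)=\sum_{l\ge0}K_lZK_l^\dagger$,
\[
(\id\otimes\psi^\dagger)T(\id\otimes\psi)=\Theta^p,\qquad\|T(\id\otimes\psi)\|_2^2=\tr\Lambda^p(\id),
\]
and the same holds for $T^\dagger$.

By \eqref{eq:rowcol}, the map $Z\mapsto\sum_{l\ge1}K_lZK_l^\dagger$ has norm at most $\kappa^2/k$ in the trace norm and in the operator norm. By interpolation, this holds in every Schatten norm. H\"older's inequality and $d^{1/p}\le2$ now give
\[
\|\Lambda(Z)\|_{p/(j+1)}\le(r^2+2\kappa^2/k)\,\|Z\|_{p/j}\qquad(0\le j<p),
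\]
where $p/0=\infty$. Hence $\tr\Lambda^p(\id)\le(1+1/p)^pr^{2p}\le3r^{2p}$. For $\omega=\psi\psi^\dagger$ we obtain $\langle V_\alpha,\omega\rangle=\langle E_\alpha,\Theta^p\rangle$ and
\[
\Big\langle\sum_\alpha V_\alpha^2,\omega\Big\rangle=\big\|\tfrac12(T+T^\dagger)(\id\otimes\psi)\big\|_2^2\le3r^{2p}<\sigma^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:step}
Let $\Theta,U\in\her(\cA)$ satisfy $\|\Theta\|_{2p}\le r$ and $\|U^p-\Theta^p\|_2\le r^p/8$. Then $\|\Theta-U/(32p)\|_{2p}^{2p}\le\frac{31}{32}\,r^{2p}$.
\end{lemma}

\begin{proof}
We may assume $r=1$. Then $\|U\|_{2p}^p=\|U^p\|_2\le\frac98$, so $\|U\|_{2p}\le2$. Let $(a_i,u_i)$ and $(b_j,v_j)$ be the eigenvalues and orthonormal eigenvectors of $\Theta$ and $U$, and let $c_{ij}=|u_i^\dagger v_j|^2$. Since $p$ is odd, $|a|^{p-1}|a-b|\le2|a^p-b^p|$ for all real $a,b$. With the Cauchy--Schwarz inequality this gives
\[
|\tr\Theta^{2p-1}(\Theta-U)|\le2\sum_{i,j}c_{ij}|a_i|^p|a_i^p-b_j^p|\le2\|\Theta^p\|_2\|\Theta^p-U^p\|_2\le\tfrac14 .
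\]
Expand $\tr(\Theta-U/(32p))^{2p}$. By H\"older's inequality, the terms with at least two factors $U$ contribute at most $\exp(\frac18)-1-\frac18<\frac1{64}$. With $\beta=\tr\Theta^{2p}\le1$, the total is less than $\beta-\frac1{16}(\beta-\frac14)+\frac1{64}\le\frac{31}{32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
Let $\cA=\bigoplus_i\cA_i$, and for $X\in\cX$ put $\hat X=\bigoplus_i\pi_iX_i\in\den(\cA)$. Let $S\in\her(\cA\otimes\cA)$ be block diagonal, with block $S_{ij}/(\pi_i\pi_j)$ on $\cA_i\otimes\cA_j$ for $i<j$ and zero blocks otherwise. Then
\[
W(X)=\sum_i\langle C_i,X_i\rangle+\langle\hat X,\Phi_S(\hat X)\rangle .
\]
For unit vectors $x=\bigoplus x_i$ and $y=\bigoplus y_j$ we have $\|S(x\otimes y)\|^2\le\kappa^2\sum_{i,j}\|x_i\|^2\|y_j\|^2=\kappa^2$, and likewise for $S^{\top_2}$. So $\kappa(S)\le\kappa$.

First we construct a list $\mathcal C\subset\her(\cA)$ such that each $\Phi_S(Y)$ is within $\eps/4$ of a member in the operator norm. If $\kappa\le\eps/4$, take $\{0\}$. Otherwise let $r_j=2\kappa(31/32)^{j/(2p)}$. We build lists $\mathcal C_j$ which approximate every $\Phi_S(Y)$ within $r_j$ in the norm $\|\cdot\|_{2p}$. The list $\mathcal C_0=\{0\}$ works, since $\|\Phi_S(Y)\|\le\kappa$. For each $C\in\mathcal C_j$, form the set $\cK$ of Lemma~\ref{le:lift} with $r=r_j$. If it is nonempty, take the net of Lemma~\ref{le:net}, write each of its points as $U^p$ with $U$ Hermitian, and put $C+U/(32p)$ into $\mathcal C_{j+1}$. By Lemma~\ref{le:step}, this list has the required property. We stop when $r_j\le\eps/4$. The final list satisfies
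\[
\log|\mathcal C|=O\Big(p^2\kappa^2\log d\sum_{j:\,r_j>\eps/4}r_j^{-2}\Big)=O(p^3\kappa^2\eps^{-2}\log d).
\]
The number of calls to Lemma~\ref{le:net} obeys the same bound. So we can choose $\delta$ such that all calls succeed with probability at least $\frac23$, within the stated time.

For $C\in\mathcal C$, consider the linear function $W_C(X)=\sum_i\langle C_i,X_i\rangle+\langle\hat X,C\rangle$ and the spectrahedron of all $(X,w)\in\cX\times\R^N$ with
\[
w_i\id\succeq\Phi_i(X)\ \ (i\in[N]),\qquad\|\Phi_S(\hat X)-C\|\le\frac\eps2,\qquad\sum_iw_i\le W_C(X)+\frac\eps2 .
\]
On this set $|W-W_C|\le\eps/2$, so $e(X)\le\sum_iw_i-W(X)\le\eps$. Conversely, let $X$ be a Nash equilibrium. Choose $C$ within $\eps/4$ of $\Phi_S(\hat X)$, and put $w_i=\lambda_{\max}(\Phi_i(X))$. Then $\sum_iw_i=W(X)\le W_C(X)+\eps/4$, so $(X,w)$ is feasible.

Finally, the last two constraints hold at this point with slack $\eps/4$, so the ellipsoid method finds a feasible point. The inequalities that end the proofs of Lemmas~\ref{le:lift} and~\ref{le:step} also have constant slack. Hence it suffices to compute the samples, projections and roots to finite precision, which changes the running time only polynomially.
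\end{proof}

\section{Conclusion}

We have studied semidefinite games whose total payoff is bounded and whose zero-sum part is arbitrary. The semidefinite program for zero-sum games solves them up to the range of the total payoff. Improving this by a sufficiently large constant factor is PPAD-hard, already for two players whose payoffs add up to $\langle X,Y\rangle$, although the corresponding bimatrix games have a polynomial-time approximation scheme. When the partial transpose of the total payoff is bounded too, quasi-polynomially many semidefinite programs suffice. Our results leave open the best constant in Theorem~\ref{th:hard}. They also do not cover games in which both payoff observables are bounded but their sum has a large partial transpose.

\end{document}
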